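\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PF}{\mathrm{P}_{\mathrm{F}}}
\newcommand{\PM}{\mathrm{P}_{\mathrm{M}}}
\newcommand{\NN}{\mathrm{N}}
\newcommand{\Hyp}{\mathrm{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{Wald-Hull: Agnostic Learning of Near-Optimal Binary Sequential Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Learned sequential detectors usually accumulate an estimated log-likelihood ratio and compare it with two boundaries. The Wald--Wolfowitz theorem justifies this design for the true ratio, but says nothing when the model is wrong. We prove an approximate version of that theorem which needs no correct model. Given training samples from two arbitrary distributions and a class of sets of VC dimension $d$, our algorithm, Wald-Hull, returns one randomized score or declines to do so. With probability $1-\delta$, a returned score gives tests for i.i.d.\ data that meet every pair of error requirements $\alpha,\beta\le1/3$. Let $\Delta>0$ be the separation of the hypotheses seen through the class, and let $\chi^2<\infty$ bound their two chi-square divergences seen through the class. Then $\tilde O\big(\chi^2(d+\log(1/\delta))/(\varepsilon^2\Delta^4)\big)$ training samples suffice for a score to be returned and for both expected stopping times to be within a factor $1+\varepsilon$ of those of every test built from the class with the same requirements. The competing tests may know the distributions and query the class adaptively. The training size does not depend on $\alpha$ or $\beta$, and overshoot is not neglected. For every class with $d\ge4$, and for small enough $\varepsilon$, $\delta$, $\Delta$ and $\Delta/\chi$, a worst-case lower bound against all learners matches this size up to logarithmic factors.
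\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}\label{sec:intro}

\IEEEPARstart{W}{ald's} sequential probability ratio test (SPRT)~\cite{wald} reduces each observation to one number, adds these numbers, and stops when the sum leaves an interval. Wald and Wolfowitz~\cite{ww} showed that nothing more elaborate helps: no test with the same error probabilities has a smaller expected stopping time under either hypothesis. When the densities are unknown and labeled samples are available, it is natural to keep this structure and learn the number to be added. WaldBoost~\cite{waldboost} learns it by boosting. The Wald-Kernel method of Teng and Ertin~\cite{waldkernel} learns it in a kernel space by minimizing a bound on the sampling cost itself.

The analysis in~\cite{waldkernel} is asymptotic in the training size, neglects overshoot, and assumes that the model contains the true likelihood ratio. The last assumption matters most, because without it the reason for the architecture is gone. If the true ratio is out of reach, a detector might do better by switching among several scores, or by remembering more than a sum. The two hypotheses might also favor different scores, as they favor different quantizers in decentralized detection~\cite{nwj}. There is a statistical difficulty as well. An error in the learned score is repeated at every observation, so it is not clear that one finite training set can support arbitrarily strict error requirements.

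In this paper we show that one accumulated score is still enough. We fix a class of sets of VC dimension $d$, such as the level sets of a kernel model, and compare with all tests built from that class in the sense of Definition~\ref{def:test}. From $M$ samples per hypothesis we learn a single randomized score. With probability $1-\delta$, its tests meet all error requirements $\alpha,\beta\le1/3$. Under each hypothesis, their expected stopping time is at most $1+\varepsilon$ times that of any competitor, where
\begin{equation}\label{eq:intro}
\varepsilon=C\,\frac{\chi\log M}{\Delta^2}\sqrt{\frac{d\log M+\log(1/\delta)}{M}},
\end{equation}
provided that $\varepsilon\le1$. Here $C$ is an absolute constant, and $\Delta$ and $\chi^2$ are a separation and a chi-square divergence measured through the class. Over the range of parameters given in Theorem~\ref{thm:lower}, no learner can improve the worst-case dependence on $d$, $\delta$, $\chi$, $\Delta$ or $M$ by more than logarithmic factors. The score is assembled from many members of the class, and this is necessary: selecting one member can lose an unbounded factor even with unlimited data.

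The proof has two main steps. First, we replace each observation of a competing test by its rank under that test's own conditional false alarm probability. This turns every competitor, however adaptive, into a test for one fixed i.i.d.\ experiment. Second, we show that Wald's optimal sampling cost is stable under perturbations of the receiver operating characteristic (ROC), in relative terms and uniformly in the error levels.

Section~\ref{sec:problem} defines the problem and the competing tests. Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:opt} states the upper and lower bounds and discusses computation. Section~\ref{sec:review} reviews earlier work, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conc} concludes. The theorems are proved in the appendices.

\section{Problem Statement}\label{sec:problem}

Let $P_0$ and $P_1$ be unknown probability measures on a measurable space $\cX$. The training data are $M=3m$ independent samples from each. In the testing phase we observe $X_1,X_2,\dots$, which are i.i.d.\ with law $P_i$ under hypothesis $\Hyp_i$. A \emph{test} $T$ consists of a stopping time $N\ge0$, almost surely finite under both hypotheses, and a decision $D\in\{0,1\}$. Both may depend on an auxiliary random variable $\omega$ that is independent of the data. We write
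\[
\PF(T)=P_0(D=1),\qquad \PM(T)=P_1(D=0),\qquad \NN_i(T)=\E[N\mid\Hyp_i].
\]
The test has \emph{level} $(\alpha,\beta)$ if $\PF\le\alpha$ and $\PM\le\beta$. For a learned test, all these quantities are conditional on the outcome of training.

The learner is given a class $\cA$ of measurable subsets of $\cX$ with VC dimension $d\ge1$. We make the usual measurability assumption of VC theory; countability of $\cA$ suffices. The main example is the class of level sets $\{f>u\}$ and $\{f\ge u\}$ of a family $\cF$ of scores. If $\cF$ is the span of $k$ fixed kernel functions, then $d\le k+1$. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

\subsection{Tests Built from a Class}

For $\cB\subseteq\cA$, take the closed convex hull of $(0,0)$, $(1,1)$ and the points $(P_1(A),P_0(A))$ with $A\in\cB$. Let $g_\cB:[0,1]\to[0,1]$ be its lower boundary. This is the ROC convex hull of $\cB$, with false alarm written as a function of detection probability. It is continuous, convex and nondecreasing, and $g_\cB(0)=0$. A set $S$ is \emph{$\cB$-dominated} if $P_0(S)\ge g_\cB(P_1(S))$. In particular $\emptyset$, $\cX$ and all members of $\cB$ are $\cB$-dominated.

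\begin{definition}[$\cB$-test]\label{def:test}
Fix a test, a time $t\ge1$ and a history $(\omega,x_1,\dots,x_{t-1})$. Let $\varphi^i_t(x)$ be the probability that the test declares $\Hyp_{1-i}$ when this history is followed by $x$ and then by i.i.d.\ samples from $P_i$. The test is a \emph{$\cB$-test} if the sets $\{\varphi^0_t>u\}$ and $\{\varphi^1_t\le u\}$ are $\cB$-dominated for all $t$, all histories and all $u$.
\end{definition}

The definition limits only what a test extracts from a single observation. It covers the following three cases.
\begin{enumerate}
\item \emph{Accumulators.} Let $\cB$ contain the level sets of $\cF$. Fix $f_1,f_2,\ldots\in\cF$, or nondecreasing transforms of them, and compare $\sum_{j\le t}f_j(X_j)$ with any boundaries $a_t<b_t$. The resulting test is a $\cB$-test, because $\varphi_t^0$ is nondecreasing and $\varphi_t^1$ is nonincreasing in $f_t(x)$. This includes the output of Wald-Kernel over $\cF$, even with unlimited data and ideally tuned boundaries.
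\item \emph{Adaptive queries.} Let $\cB$ be closed under complements. At each time, choose $A_t\in\cB$ from the whole past and record whether $X_t\in A_t$. Any test of this kind is a $\cB$-test, whatever its memory and its stopping rule.
\item \emph{All tests, if the model is correct.} Let $\cB$ contain the level sets of a score $f$, and let the likelihood ratio be a nondecreasing function of $f$. By the Neyman--Pearson lemma every set is $\cB$-dominated. Hence every test, including the true SPRT, is a $\cB$-test.
\end{enumerate}

\subsection{Separation and Divergence}

Put $\theta(x)=\arcsin\sqrt x$. We measure the difficulty of the problem by
\begin{equation}\label{eq:params}
\Delta(\cB)=\sup_{A\in\cB}\big[\theta(P_1(A))-\theta(P_0(A))\big],\qquad
\chi_1^2(\cB)=\int_0^1\frac{\mathrm dv}{g_\cB'(v)}-1 .
\end{equation}
We define $\chi_0^2(\cB)$ in the same way after exchanging the hypotheses and complementing the sets.

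The quantity $\Delta(\cB)$ is the largest Hellinger angle that one set of $\cB$ puts between the hypotheses. It is at least $\sup_{A\in\cB}[P_1(A)-P_0(A)]$ whenever the latter is positive. The quantity $\chi_i^2(\cB)$ is a chi-square divergence of the experiment whose ROC is $g_\cB$. By Blackwell's theorem~\cite{blackwell} it is at most $\chi^2(P_i\|P_{1-i})$, and it can be finite when that divergence is not. The algorithm does not need to know any of these quantities.

\section{Wald-Hull Score Estimator}\label{sec:alg}

Sampling error in a probability has nearly constant size on the scale $\theta$. We therefore define the \emph{shift} $\sigma_s(x)$ to be the squared sine of $\theta(x)+s$, after this angle is clipped to $[0,\pi/2]$. For a confidence parameter $\delta\in(0,1/2)$ and a large absolute constant $C_0\ge2$, put
\begin{equation}\label{eq:eta}
\eta=C_0\sqrt{\frac{d\log M+\log(1/\delta)}{M}},\qquad s=7\eta,\qquad L=\log M .
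\end{equation}
If $s>1/10$, the algorithm declines to return a score. Otherwise it performs three steps. Each step uses $m$ fresh samples from each hypothesis, and $\hat P_i$ denotes the empirical measure of the current step.

\emph{Step 1: find the frontier.} Form the convex hull of the points $(\hat P_1(A),\hat P_0(A))$, $A\in\cA$. Keep one set for each vertex. This gives a family $\mathcal G$ of at most $2(m+1)$ sets.

\emph{Step 2: merge the sets into one ordering.} The sets in $\mathcal G$ need not be nested, so they need not be the level sets of any score. We merge them into a randomized forecast $p\in\Gamma=\{0,1/m,\dots,1\}$. Put
\[
B_j=\cX\times\{p\in\Gamma:p>1-j/m\},\qquad j=0,\dots,m+1 .
\]
Let $\mathcal S$ consist of the sets $B_j$, the sets $A\times\Gamma$ for $A\in\mathcal G$, and their complements. For each $S\in\mathcal S$ and each $\lambda\in\{\pm2^{-k}:0\le k\le\lceil\log_2m\rceil\}$, start a weight at $W_0(S,\lambda)=1$. In round $t=1,\dots,m$, let
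\[
\psi_t(x,p)=\frac{\sum_{S,\lambda}W_{t-1}(S,\lambda)\,\lambda\,\mathbf 1_S(x,p)}{\sum_{S,\lambda}W_{t-1}(S,\lambda)}\in[-1,1].
\]
Define a law $\pi_t(x)$ on $\Gamma$ as follows. If $\psi_t(x,0)\le0$, it is the point mass at $0$. Otherwise, if $\psi_t(x,1)\ge0$, it is the point mass at $1$. In the remaining case, take the first adjacent grid points $p<p'$ with $\psi_t(x,p)>0\ge\psi_t(x,p')$, and mix them so that $\psi_t(x,\cdot)$ has mean zero. Then use the $t$th training pair $(x_t^{(0)},x_t^{(1)})$ to update
\begin{equation}\label{eq:update}
W_t(S,\lambda)=W_{t-1}(S,\lambda)\big(1+\lambda r_t(S)\big),\qquad
r_t(S)=\frac12\sum_{i=0}^1\E_{p\sim\pi_t(x_t^{(i)})}\big[(i-p)\mathbf 1_S(x_t^{(i)},p)\big].
\end{equation}
The final forecast at $x$ is drawn from $\bar\pi(x)=m^{-1}\sum_t\pi_t(x)$.

\emph{Step 3: take a pessimistic hull.} Draw a forecast for each remaining sample. Put $(v_0,y_0)=(0,0)$, $(v_{m+1},y_{m+1})=(1,1)$, and
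\[
v_j=\sigma_{-\eta}(\hat P_1(B_j)),\qquad y_j=\sigma_{\eta}(\hat P_0(B_j)),\qquad 1\le j\le m .
\]
Let $G_0$ be the lower convex hull of these points, and let $0=j_0<\dots<j_k=m+1$ index its vertices. If $G_0$ is the diagonal, the algorithm declines. Otherwise it makes the hull strictly convex by setting
\begin{equation}\label{eq:G}
G(v)=\Big(1-\frac1M\Big)G_0(v)+\frac1M\Big(v-\big(\tfrac12-G_0(\tfrac12)\big)v(1-v)\Big).
\end{equation}
To score an observation $x$, draw $p\sim\bar\pi(x)$ and find $l$ with $(x,p)\in B_{j_l}\setminus B_{j_{l-1}}$. Then draw $V$ uniformly from $(v_{j_{l-1}},v_{j_l})$ and output
\begin{equation}\label{eq:score}
z=-\log G'(V),
\end{equation}
where $G'$ is the right derivative. The algorithm also returns a \emph{design pair} $(Q_0,Q_1)$. Here $Q_1$ is the law of~\eqref{eq:score} when $V$ is uniform on $(0,1)$, and $Q_0$ is its law when $V$ has distribution function $G$.

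\begin{theorem}\label{thm:cert}
For all $P_0,P_1$, the following holds with probability at least $1-\delta$ over the training phase. A score is returned if $s\le1/10$ and $\Delta(\cA)>2s$. Any returned score takes values in $[-L,L]$, has an atomless law under each $P_i$, and satisfies:
\begin{enumerate}
\item[(C1)] $Q_0$ and $Q_1$ are atomless, and $\mathrm dQ_1=e^z\,\mathrm dQ_0$.
\item[(C2)] For all $u$,
\[
Q_1(z>u)\le P_1(z>u)\le\sigma_s(Q_1(z>u)),\qquad Q_0(z<u)\le P_0(z<u)\le\sigma_s(Q_0(z<u)).
\]
\item[(C3)] For every $A\in\cA$ there is a $u$ with $Q_1(z>u)\ge\sigma_{-s}(P_1(A))$ and $Q_0(z>u)\le\sigma_s(P_0(A))$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:cert}. In words, the score is the exact log-likelihood ratio of a known pair. That pair is slightly harder to distinguish than the true laws of the score, and it is nearly as informative as every set of $\cA$.

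The boundaries are computed from the design pair alone. Given $\alpha,\beta\in(0,1/3]$, consider parameters $\xi_0\in[-1,\log(1/\beta)]$ and $\xi_1\in[-1,\log(1/\alpha)]$, and put $a=-(\xi_0)_+$ and $b=(\xi_1)_+$. Before sampling, the test declares $\Hyp_0$, declares $\Hyp_1$, or starts, with probabilities proportional to $(\xi_0)_-$, $(\xi_1)_-$ and $1$. Once started, it takes at least one observation and stops when the sum $\Lambda_t$ of the scores is outside $(a,b)$. If both parameters are positive, this is an ordinary SPRT. We choose them so that
\begin{equation}\label{eq:exact}
Q_0(D=1)=\alpha,\qquad Q_1(D=0)=\beta .
\end{equation}

Such a choice exists; compare~\cite{wijsman}. Both probabilities are continuous in $(\xi_0,\xi_1)$, since the increments are atomless and the walk leaves every bounded interval. At $\xi_1=-1$ the first probability is at least $1/3$. At $\xi_1=\log(1/\alpha)$ it is at most $e^{-b}=\alpha$ by Wald's inequality. The second probability behaves in the same way in $\xi_0$, so the Poincar\'e--Miranda theorem gives a solution. We call the resulting test $\hat T_{\alpha,\beta}$. Algorithms~\ref{alg:train} and~\ref{alg:test} summarize the two phases.

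\begin{algorithm}[t]
\caption{Wald-Hull Training Phase}\label{alg:train}
\KwIn{$M$ samples from each hypothesis, class $\cA$, confidence parameter $\delta$.}
\KwOut{A score $z$ and a design pair $(Q_0,Q_1)$, or no score.}
Compute $\eta$ and $s$ from~\eqref{eq:eta}, and decline if $s>1/10$\;
Find the frontier $\mathcal G$ on the first third of the data\;
Run~\eqref{eq:update} on the second third to obtain $\bar\pi$\;
Compute $G_0$ on the last third, and decline if it is the diagonal\;
Return the score~\eqref{eq:score} and its design pair\;
\end{algorithm}

\begin{algorithm}[t]
\caption{Wald-Hull Testing Phase}\label{alg:test}
\KwIn{Score $z$, design pair, requirements $\alpha,\beta\le1/3$, observations $X_1,X_2,\dots$}
\KwOut{$\Hyp_0$ or $\Hyp_1$.}
Solve~\eqref{eq:exact} and perform the initial randomization, stopping if it gives a decision\;
Set $\Lambda=0$\;
\Repeat{$\Lambda\notin(a,b)$}{Score the next observation with fresh randomness and add the score to $\Lambda$\;}
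Declare $\Hyp_1$ if $\Lambda\ge b$, and $\Hyp_0$ otherwise\;
\end{algorithm}

\section{Optimality and Complexity}\label{sec:opt}

We first bound the sampling cost of the learned tests. We then show that the required training size cannot be reduced, and finally discuss computation.

\subsection{Optimality}

\begin{theorem}[agnostic Wald--Wolfowitz theorem]\label{thm:main}
There is an absolute constant $C_1$ with the following property. For all $P_0,P_1$, with probability at least $1-\delta$ over the training phase, the statements below hold simultaneously for all $\alpha,\beta\in(0,1/3]$.
\begin{enumerate}
\item[(a)] If a score is returned, then $\hat T_{\alpha,\beta}$ has level $(\alpha,\beta)$ and finite expected stopping times.
\item[(b)] Let $i\in\{0,1\}$, and let $\cB\subseteq\cA$ be any subclass with $\Delta(\cB)>0$ and
\[
\varepsilon_i(\cB):=C_1\,\frac{\chi_i(\cB)\log M}{\Delta(\cB)^2}\sqrt{\frac{d\log M+\log(1/\delta)}{M}}\le1 .
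\]
Then a score is returned, and every $\cB$-test $T$ of level $(\alpha,\beta)$ satisfies
\[
\NN_i(\hat T_{\alpha,\beta})\le\big(1+\varepsilon_i(\cB)\big)\,\NN_i(T).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The competitor may be chosen with knowledge of $P_0$ and $P_1$, and separately for each hypothesis and each pair of levels. The bound has no additive term, so it is informative both for tests that take two observations and for levels that are exponentially small in $M$.

The freedom to choose $\cB$ protects the result against a few extreme sets that make $\chi_i(\cA)$ infinite. In case 3 of Section~\ref{sec:problem}, taking $\cB=\cA$ compares the learned test with the best of all tests, provided that $\varepsilon_i(\cA)\le1$.

\subsection{Sample Complexity}

In the next theorem, a learner is any randomized map from training data to tests. Its test may use the raw observations in any way, and in particular may continue to learn from them.

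\begin{theorem}\label{thm:lower}
Let $\cA$ shatter $d\ge4$ points. Let $0<\varepsilon\le1/24$, $0<\delta\le1/4$, $0<\Delta\le1/2$ and $30\Delta\le\chi<\infty$. There are levels $\alpha,\beta\in(0,1/3]$ and a finite family of pairs $(P_0,P_1)$, all with $\Delta(\cA)\ge\Delta$ and $\chi_0(\cA),\chi_1(\cA)\le\chi$, for which the following holds. Suppose that, for every pair in the family, a learner outputs with probability at least $1-\delta$ a test of level $(\alpha,\beta)$ whose $\NN_1$ is at most $1+\varepsilon$ times that of every $\cA$-test of this level. Then its number of training samples per hypothesis satisfies
\[
M\ge c\,\frac{\chi^2\big(d+\log(1/\delta)\big)}{\varepsilon^2\Delta^4}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In this range of parameters, Theorems~\ref{thm:main} and~\ref{thm:lower} determine the worst-case training size up to logarithmic factors. They also show that some finite training size achieves the guarantee, uniformly over distributions with given bounds $\Delta$ and $\chi$, if and only if the class has finite VC dimension.

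\subsection{Computational Complexity}

Step 1 finds the vertices of a polygon by $O(M)$ linear optimizations. Each is a weighted classification problem over $\cA$, which may be hard for some classes. The rest of training takes a number of arithmetic operations and membership queries that is polynomial in $M$, and so does scoring one observation. Between observations, the only state that changes is one real number. Equation~\eqref{eq:exact} concerns a known random walk and needs no further data. We treat its solution as exact and do not analyze the numerical cost of finding it.

\section{Comparison to Previous Works}\label{sec:review}

Three lines of work are close to ours. We know of no earlier finite-sample result that gives a factor $1+\varepsilon$ for a learned sequential test, uniformly in the error levels, without assuming a correct model.

\subsection{Approaches Based on Training Data}

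Wald-Kernel~\cite{waldkernel}, WaldBoost~\cite{waldboost} and SPRT-TANDEM~\cite{tandem} insert an estimated ratio into Wald's rule. Our problem, and the aim of judging a score by the sampling cost that it produces, come from~\cite{waldkernel}. Sadhuka \emph{et al.}~\cite{evaluator} control the false alarm probability of a learned statistic by calibrating a threshold on held-out trajectories.

Hsu and Shekhar~\cite{hsu} build power-one tests from a trained classifier on a general alphabet. If the classifier separates the hypotheses with gap $\gamma$, they bound the expected stopping time by $O(\gamma^{-2}\log(1/(\alpha\gamma)))$. They also give necessary and sufficient conditions on the training size, and they name tight training bounds and the aggregation of several classifiers as directions for future work. Our theorems address these two questions for two-sided binary tests. Their setting allows several alternatives, which ours does not.

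Following Gutman~\cite{gutman}, the works~\cite{htk,liwang} study error exponents for sequential classification on finite alphabets. Gerber, Han and Polyanskiy~\cite{ghp} obtain minimax sample sizes for fixed-length tests over specified families of distributions.

\subsection{Robust and Decentralized Approaches}

The idea of designing an SPRT for a least favorable pair, and transferring its error probabilities by stochastic ordering, is due to Huber~\cite{huber}. Part (a) of Theorem~\ref{thm:main} uses this idea. Expected stopping times are not monotone in the same way. Minimax results for them appear in~\cite{quang,fauss}, and sensitivity to mismatch is studied for a Bayes cost in~\cite{gnz} and for error exponents in~\cite{mismatch}. Our stability bounds keep both error constraints fixed and are uniform in their levels.

Nguyen, Wainwright and Jordan~\cite{nwj} show that stationary quantizers can be suboptimal because the two hypotheses favor different ones. Their quantizers must remain in the class. Theorem~\ref{thm:main} shows that a stationary rule is nearly optimal again once members of the class may be merged.

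\subsection{ROC and Omniprediction Approaches}

The ROC convex hull is a standard tool for single decisions~\cite{provost}. Shi, Wang and Ma~\cite{shi} use VC classes to test a trade-off curve from samples. Omniprediction~\cite{omni} seeks one predictor that competes with a class under many losses, and near-optimal additive rates are known~\cite{okk,gibbs}.

Step 2 is a variance-sensitive version of the method of Okoroafor, Kleinberg and Kim~\cite{okk}, which audits a forecast on the class and on the forecast's own threshold sets. Reducing first to finitely many empirical optimizers follows Gibbs and Tibshirani~\cite{gibbs}. The forecasting rule and the weights come from~\cite{foster,defensive,prod}. Marcussen, Putterman and Vadhan~\cite{mpv} use multicalibration to describe how well efficient tests can distinguish a fixed number of i.i.d.\ samples. These additive guarantees do not by themselves control an arbitrarily small error probability or an unbounded stopping time. Appendix~\ref{app:main} supplies that step.

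\section{Examples}\label{sec:examples}

\subsection{Selecting One Score Is Not Enough}

Let $\cX=\{-,0,+\}$ and $R\ge3$. Put $P_1(+)=1/2$ and $P_1(-)=1/(2R)$, and let $P_0$ be the mirror image of $P_1$. Take $\cF=\{\mathbf 1_{\{+\}},-\mathbf 1_{\{-\}}\}$, and let $\alpha=\beta\to0$.

Either score alone has Kullback--Leibler divergence at most $\log2$ in one direction. By Wald's lower bound, any test that sees only that score needs at least $(1-o(1))\log(1/\alpha)/\log2$ observations on average under one of the hypotheses. The level sets of the two scores include those of the likelihood ratio, so every test is an $\cA$-test. With a sufficient training size, which does not depend on $\alpha$, Wald-Hull therefore needs at most
\[
(1+\varepsilon+o(1))\,\frac{2R}{R-1}\cdot\frac{\log(1/\alpha)}{\log R}
\]
observations on average under both hypotheses. The ratio between the two costs is unbounded in $R$.

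\subsection{A Misspecified Linear Model}

In the synthetic example of~\cite{waldkernel}, $P_0=\mathcal N(0,4I)$ in the plane, and $P_1$ is the equal mixture of the four laws $\mathcal N((\pm2,\pm2),I)$. Replace the Gaussian kernel used there by affine scores $f$. Both laws have mean zero. By Jensen's inequality, the Wald-Kernel constraints $\int e^f\mathrm dP_0\le1$ and $\int e^{-f}\mathrm dP_1\le1$ then force $f=0$.

The level sets of the same model are half-planes, so $d=3$. The half-plane $\{x_1>1\}$ has probabilities about $0.421$ and $0.309$ under $P_1$ and $P_0$, which gives $\Delta>0.11$. Let $\cB$ consist of the half-planes whose boundary meets a fixed centered disk of radius at least $1$. Their probabilities are bounded away from $0$ and $1$, so both $\chi_i(\cB)$ are finite. Theorem~\ref{thm:main} then applies under both hypotheses once $M$ is large enough.

\subsection{Combining Trained Detectors}

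Suppose that $k$ scores have been trained on separate data by any methods, possibly on different sensor channels. Their level sets form $k$ chains. Hence $2^d\le k(d+1)$ and $d=O(\log 2k)$, and Step 1 reduces to sorting. Under the condition of Theorem~\ref{thm:main}(b), Wald-Hull is within a factor $1+\varepsilon_i(\cA)$ of every accumulator that uses any schedule of these scores. No optimization oracle is needed in this case.

\section{Conclusion}\label{sec:conc}

We have shown that accumulating one learned score remains nearly optimal without a correct model, relative to the tests that a VC class can build, when the separation is positive and the divergence is finite. One training set serves all error levels up to $1/3$, and its size is optimal in the worst case up to logarithmic factors. The lower bound uses one particular pair of levels, so a sharper bound for each fixed pair may be possible. We have not optimized the constants or run experiments. Dependent observations and more than two hypotheses are not treated here.

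\appendices

\section{Proof of Theorem~\ref{thm:cert}}\label{app:cert}

We first collect properties of the shift. The statements $x\le\sigma_s(y)$, $\sigma_{-s}(x)\le y$ and $\theta(x)\le\theta(y)+s$ are equivalent for $s\ge0$, and shifts of the same sign compose by addition. We call $x$ and $y$ \emph{$s$-close} if $|\theta(x)-\theta(y)|\le s$.

\begin{lemma}\label{lem:shift}
Let $0<s\le1/5$.
\begin{enumerate}
\item[(i)] The function $\sigma_s$ is concave, nondecreasing and absolutely continuous, and $\sigma_{-s}(x)=1-\sigma_s(1-x)$ is convex. Hence the set of $s$-close pairs is convex.
\item[(ii)] $\sigma_s(x)-x\le\min\{2s\sqrt{x(1-x)}+s^2,\ 2s\sqrt{1-x}\}$.
\item[(iii)] $\rho(s):=\sigma_s(0)+\int_0^1(\sqrt{\sigma_s'}-1)^2=2-2\int_0^1\sqrt{\sigma_s'}\le Cs^2\log(1/s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\le\cos^2s$ we have
\[
\sigma_s(x)=x\cos2s+\sin^2s+\sin2s\,\sqrt{x(1-x)} .
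\]
This expression is concave, and at $x=\cos^2s$ it has value $1$ and derivative $0$. Beyond that point $\sigma_s=1$. This gives (i) and the first bound in (ii). The second bound follows from $(\sin^2\vartheta)'\le2\cos\vartheta$.

For (iii), on $[s^2,1-s^2]$ we have $|\sqrt{\sigma_s'}-1|\le|\sigma_s'-1|\le2s^2+s/\sqrt{x(1-x)}$. This interval contributes at most $Cs^2\log(1/s)$. Elsewhere we use $(\sqrt{\sigma_s'}-1)^2\le\sigma_s'+1$. The two end intervals and the term $\sigma_s(0)$ then contribute at most $\sigma_s(s^2)+1-\sigma_s(1-s^2)+2s^2\le7s^2$.
\end{proof}

We also use the relative deviation inequality of Vapnik and Chervonenkis~\cite[Theorem 5.1]{bbl}, combined with Sauer's lemma. For a class of VC dimension $d$ and $m$ samples, with probability at least $1-\delta'$, every set $A$ in the class satisfies
\begin{equation}\label{eq:vc}
\Big|\sqrt{P(A)}-\sqrt{\hat P(A)}\Big|\le2\sqrt{\frac{d\log(2m+1)+\log(8/\delta')}{m}} .
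\end{equation}
Applying this to complements as well bounds $|\theta(P(A))-\theta(\hat P(A))|$ by a constant multiple of the right side.

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Assume $s\le1/10$. Let $\bar P_i$ be the law of $(X,p)$ when $X\sim P_i$ and $p\sim\bar\pi(X)$. Apply~\eqref{eq:vc} to $\cA$ in Step 1, and conditionally to the chain $(B_j)$ in Step 3. If $C_0$ is large, then with probability at least $1-2\delta/3$ every empirical probability in these two steps is $\eta$-close to its true value.

\emph{The forecast.} The choice of $\pi_t$ gives $\E_{p\sim\pi_t(x)}[(i-p)\psi_t(x,p)]\le1/m$ for all $x$ and both $i$. Thus the total weight grows by a factor of at most $1+1/m$ in each round. If $J\le Cm^2$ is the number of weights, then $W_m(S,\lambda)\le eJ$ for every pair $(S,\lambda)$.

Fix $S$. When $p\sim\pi_t(X)$, let $u_t$ be the mean of $(1-p)\mathbf 1_S(X,p)$ for $X\sim P_1$, and let $u_t'$ be the mean of $p\mathbf 1_S(X,p)$ for $X\sim P_0$. Given the past, $r_t(S)$ has mean $(u_t-u_t')/2$ and second moment at most $(u_t+u_t')/4$. Also $|\lambda r_t(S)|\le1/2$, and $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$. Therefore
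\[
W_m(S,\lambda)^{-1}\exp\Big(\frac m2\big[\lambda(u-u')-\lambda^2(u+u')\big]\Big)
\]
has mean at most $1$, where $u$ and $u'$ are the averages of $u_t$ and $u'_t$. By Markov's inequality, with probability at least $1-\delta/3$, all pairs satisfy
\[
\lambda(u-u')-\lambda^2(u+u')\le\frac2m\log\frac{3eJ^2}{\delta}.
\]
Suppose $u+u'>0$, and let $\lambda^*=|u-u'|/(2(u+u'))$. If $\lambda^*\ge1/m$, some available $\lambda$ has the sign of $u-u'$ and size in $[\lambda^*/2,\lambda^*]$. For this $\lambda$, the left side is at least $\frac3{16}(u-u')^2/(u+u')$. If $\lambda^*<1/m$, then $(u-u')^2/(u+u')\le8/m^2$. In all cases,
\begin{equation}\label{eq:audit}
(\sqrt u-\sqrt{u'})^2\le C\log(M/\delta)/M .
\end{equation}

Define measures $R_1=p\,(\bar P_0+\bar P_1)$ and $R_0=(1-p)(\bar P_0+\bar P_1)$. For each $i$, the numbers $\bar P_i(S)$ and $R_i(S)$ are obtained from $u$ and $u'$, in some order, by adding the same nonnegative number. So~\eqref{eq:audit} also bounds $(\sqrt{\bar P_i(S)}-\sqrt{R_i(S)})^2$, and the same holds for $S^c$. Now normalize each $R_i$ to a probability measure. This does not change the direction of the vector $(\sqrt{R_i(S^c)},\sqrt{R_i(S)})$. Hence, for large $C_0$, the numbers $R_i(S)$ and $\bar P_i(S)$ are $\eta$-close for all $S\in\mathcal S$.

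\emph{Property (C1).} For $1\le j\le m$ we have $y_j\ge\sin^2\eta\ge1/M$ and $1-v_j\ge1/M$. So the slopes of $G_0$, and hence those of $G$, lie in $[1/M,M]$. The function $G'$ is strictly increasing, and $G(0)=0$ and $G(1)=1$. This gives (C1) and $|z|\le L$. The score is atomless under $P_i$ because $V$ is.

The concave function $v-G_0(v)$ is at least $(1-2G_0(1/2))\min(v,1-v)$. It follows that $G_0\le G\le G_0+1/M$. In particular, $G(v)$ and $G_0(v)$ are $\eta$-close.

\emph{Property (C2).} For every $j$,
\[
v_j\le\bar P_1(B_j)\le\sigma_{2\eta}(v_j),\qquad \sigma_{-2\eta}(y_j)\le\bar P_0(B_j)\le y_j .
\]
The distribution function $F_i$ of $V$ under $P_i$ equals $\bar P_i(B_{j_l})$ at $v_{j_l}$ and is linear between these points. Lemma~\ref{lem:shift}(i) therefore gives $v\le F_1(v)\le\sigma_{2\eta}(v)$ and $\sigma_{-3\eta}(G(v))\le F_0(v)\le G(v)$ for all $v$. Since $z$ is strictly decreasing in $V$, this proves (C2).

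\emph{Property (C3).} The empirical point of $A\in\cA$ in Step 1 is a convex combination of the empirical points of $\mathcal G$. Let $\tau$ be the same combination of their indicators. By Lemma~\ref{lem:shift}(i), $P_i(A)$ is $3\eta$-close to $\int\tau\,\mathrm dR_i$ for both $i$.

The likelihood ratio of $R_1$ to $R_0$ is increasing in $p$. By the Neyman--Pearson lemma, some convex combination $\tau'$ of the indicators of the $B_j$ has $\int\tau'\mathrm dR_1=\int\tau\,\mathrm dR_1$ and $\int\tau'\mathrm dR_0\le\int\tau\,\mathrm dR_0$. Let $(v,y)$ be the corresponding combination of the points $(v_j,y_j)$. Its coordinates are $3\eta$-close to these two integrals of $\tau'$, and $G_0(v)\le y$. Hence
\[
\theta(v)\ge\theta(P_1(A))-6\eta,\qquad\theta(G_0(v))\le\theta(P_0(A))+6\eta .
\]
These inequalities hold whether or not $G_0$ is the diagonal, and they rule out the diagonal if $\Delta(\cA)>2s$. Replacing $G_0$ by $G$ costs one more $\eta$. Choosing $u$ with $Q_1(z>u)=v$ proves (C3).
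\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We work on the event of Theorem~\ref{thm:cert}. Properties (C1)--(C3), Definition~\ref{def:test} and the test are symmetric under exchanging the hypotheses, negating $z$ and complementing the sets. The only exception is a tie at $a=b$, which has probability zero. It therefore suffices to treat $\Hyp_1$. Whenever a score is returned, put
\[
H^2=1-\E_{Q_1}e^{-z/2}\in(0,1),\qquad K=3/H^2,\qquad n_Q=\E_{Q_1}N,
\]
where $N$ is the stopping time of $\hat T_{\alpha,\beta}$ run on i.i.d.\ increments with law $Q_1$.

\subsection{The Design Problem}

The first lemma is the classical auxiliary problem behind the Wald--Wolfowitz theorem~\cite{ww,lehmann}, together with a Lipschitz bound.

\begin{lemma}\label{lem:U}
For all $a\le b$ there are $w_0,w_1>0$ and a function $U\ge0$ such that
\begin{equation}\label{eq:bellman}
U(y)=\min\big\{w_0e^{-y},\ w_1,\ 1+\E_{Q_1}U(y+z)\big\}.
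\end{equation}
The three terms attain the minimum on $[b,\infty)$, $(-\infty,a]$ and $[a,b]$, respectively. The function $U$ is nonincreasing, $K$-Lipschitz, and concave as a function of $e^{-y}$. Moreover $w_0e^{-b}\le K$.
\end{lemma}

\begin{proof}
For $w>1$, start from $u_0(\lambda)=\min(\lambda,w)$ and iterate $u_{k+1}(\lambda)=\min\{\lambda,w,1+\E_{Q_1}u_k(\lambda e^{-z})\}$. The iterates decrease to a fixed point $u$. It is concave and nondecreasing in $\lambda$, and $1$-Lipschitz in $w$.

The variables $2(1-e^{-z_t/2})$ have mean $2H^2$ and are at most $\min(z_t,2)$. Let $\tau$ be the first time their sum reaches $1$. Then $\Lambda_\tau\ge1$, and Wald's equation gives $\E\tau\le3/(2H^2)$. Since $t+u(\lambda e^{-\Lambda_t})$ is a submartingale, $u(\lambda)-u(\lambda/e)\le3/(2H^2)$. By concavity, the one-sided derivatives satisfy $\lambda u'(\lambda)\le K$.

Let $\phi(\lambda)=1+\E_{Q_1}u(\lambda e^{-z})$. This function is concave, increases from $1$ to $1+w$, and is at most $1+\lambda$. So there are unique points with $\phi(\lambda_b)=\lambda_b$ and $\phi(\lambda_a)=w$. Both are strict crossings, and so both depend continuously on $w$. For $w$ near $1$ we have $\phi(1)\ge1+\E_{Q_1}\min(e^{-z},1)>w$, so $\lambda_a<1\le\lambda_b$. Next, $u(\lambda)=\lambda$ up to $\min(\lambda_b,w)$, so $\min(\lambda_b,w)\le K$. Since $\lambda_a\ge w-1$, the ratio $\lambda_a/\lambda_b$ tends to infinity with $w$.

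Choose $w$ with $\lambda_a/\lambda_b=e^{b-a}$. Then $\lambda_b\le w\le\lambda_a$. Thus $u$ equals $\lambda$ on $[0,\lambda_b]$, equals $\phi$ on $[\lambda_b,\lambda_a]$, and equals $w$ beyond. Set $w_0=\lambda_be^b$, $w_1=w$ and $U(y)=u(w_0e^{-y})$.
\end{proof}

Apply the lemma to the boundaries of $\hat T_{\alpha,\beta}$. Every action of the test attains the minimum in~\eqref{eq:bellman}. This includes time $0$, since an immediate decision occurs only when the corresponding boundary is $0$. Optional stopping and~\eqref{eq:exact} give
\begin{equation}\label{eq:value}
U(0)=n_Q+w_0\alpha+w_1\beta .
\end{equation}
We will also need
\begin{equation}\label{eq:mult}
K\le Cn_Q,\qquad w_1\le Cn_Q(1+|a|).
\end{equation}
For the first bound, let $t=\lfloor6n_Q\rfloor$. The event $\{N\le t,D=1\}$ has probability at least $1/2$ under $Q_1$ and at most $1/3$ under $Q_0$. The total variation distance between the $t$-fold products is at most $\sqrt{2tH^2}$. Hence $12n_QH^2\ge1/36$. For the second bound, use $\alpha\le e^{-b}$ to get
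\[
w_1=U(a)\le U(0)+K|a|\le n_Q+K+w_1/3+K|a| .
\]

\begin{proof}[Proof of part (a)]
Let $P$ be the law of the score under $P_1$. By (C2) it is stochastically larger than $Q_1$. The event $\{D=0\}$ is decreasing in the increments, so $\PM\le\beta$. Since $U$ is nonincreasing, $\E_PU(y+z)\le U(y)-1$ on $[a,b]$. Thus $n_P:=\NN_1(\hat T_{\alpha,\beta})$ is finite, and
\begin{equation}\label{eq:super}
n_P+w_0\E_P[e^{-\Lambda_N};D=1]+w_1\PM\le U(0).
\end{equation}
The statements under $\Hyp_0$ follow by symmetry.
\end{proof}

\subsection{The Cost of Using the True Law}

For part (b), fix $\cB$ and write $g=g_\cB$, $\ell=g'$, $\Delta=\Delta(\cB)$ and $\chi=\chi_1(\cB)$. Since $\chi$ is finite, $\ell>0$ almost everywhere. Put
\[
\gamma=sL\chi/\Delta^2=7C_0\,\varepsilon_1(\cB)/C_1 .
\]
By taking $C_1$ large, we may assume that $\gamma$ is below any given absolute constant. None of the constants $C$ below depends on $C_1$.

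For $0<v\le1$ with $x=g(v)<v$, the Cauchy--Schwarz inequality gives
\[
\chi^2\ge\frac{v^2}{x}+\frac{(1-v)^2}{1-x}-1\ge2-2\cos\big(\theta(v)-\theta(x)\big).
\]
Hence $\chi\ge\Delta/2$, and so $s\le2\gamma\Delta\le\min(1/10,\Delta/8)$. In particular, a score is returned. By (C3), some set $\{z>u\}$ puts an angle of at least $\Delta/2$ between $Q_1$ and $Q_0$. Hellinger affinity cannot decrease under a map, so $H^2\ge1-\cos(\Delta/2)$. With $\rho=\max\{\rho(s),\rho(2s)\}$, and using $\log(1/s)\le L$, we obtain
\begin{equation}\label{eq:scales}
H\ge\Delta/4\ge s,\qquad sL/H\le8\gamma,\qquad\rho\le Cs^2L .
\end{equation}

Write $z(v)=-\log G'(v)$ for $0<v<1$, and set $z(0)=L$. For uniform $V$, the variable $\sigma_{-s}(V)$ has distribution function $\sigma_s$. Let $Q^+$ be the law of $z(\sigma_{-s}(V))$. By (C2), $P$ lies between $Q_1$ and $Q^+$ in stochastic order. Let $\kappa=\E_{Q^+}z-\E_{Q_1}z$ and $F(u)=Q_1(z>u)$.

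Since $\E_{Q_1}(1-e^{-z/2})^2=2H^2$, Markov's inequality gives $F(u)(1-F(u))\le\min\{1,CH^2/\min(1,u^2)\}$. By Lemma~\ref{lem:shift}(ii) and~\eqref{eq:scales},
\begin{equation}\label{eq:kappa}
\kappa=\int_{-L}^L\big(\sigma_s(F(u))-F(u)\big)\mathrm du\le CsH\big(L+\log(1/H)\big)+2Ls^2\le CsHL,\qquad\text{so}\qquad K\kappa\le C\gamma .
\end{equation}

\begin{lemma}\label{lem:true}
$n_P\le(1+C\gamma)\,n_Q$.
\end{lemma}

\begin{proof}
We bound the second and third terms of~\eqref{eq:super} from below.

\emph{The overshoot term.} Start the walk at $y$, and let $Y$ be its first position outside $(a,b)$, with $Y=y$ if it starts outside. By a change of measure,
\[
h(y):=\E_{Q_1}[e^{b-Y};Y\ge b]=e^{b-y}\,Q_0(Y\ge b).
\]
We have $0\le h\le1$, and the last probability is nondecreasing in $y$. So $h(y')\ge e^{y-y'}h(y)\ge h(y)-(y'-y)$ for $y'>y$. Thus $h(y)+y$ is nondecreasing, and stochastic ordering gives
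\[
\E_Ph(y+z)\ge\E_{Q_1}h(y+z)-\kappa\qquad\text{for all }y .
\]
On $(a,b)$ we have $\E_{Q_1}h(y+z)=h(y)$. Summing the inequality over the steps of the test gives
\[
\E_P[e^{b-\Lambda_N};D=1]\ge\E_{Q_1}[e^{b-\Lambda_N};D=1]-\kappa n_P=e^b\alpha-\kappa n_P .
\]
Together with~\eqref{eq:value}, \eqref{eq:super} and $w_0e^{-b}\le K$, this yields
\begin{equation}\label{eq:half}
(1-K\kappa)\,n_P\le n_Q+w_1(\beta-\PM).
\end{equation}

\emph{The miss term.} Represent increments with law $Q_1$ as $z(V_t)$ with uniform $V_t$, and put $Z_t=\prod_{j\le t}\sigma_s'(V_j)$. Stochastic ordering and a change of measure give $\PM\ge Q^+(D=0)\ge\E[Z_N;D=0]$. Hence $\beta-\PM\le\E[(1-Z_N)_+;D=0]$.

Optional stopping and Lemma~\ref{lem:shift}(iii) give $\E Z_{N\wedge t}\le1$ and $\E\sqrt{Z_{N\wedge t}}\ge(1-\rho(s)/2)^t$. Therefore
\[
\E(1-Z_{N\wedge t})_+^2\le4\,\E\big(1-\sqrt{Z_{N\wedge t}}\big)^2\le4t\rho .
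\]
On $\{N>t\}$, Wald's inequality bounds the conditional probability of $D=0$ by $e^{a-\Lambda_t}\le e^{(a-\Lambda_t)/2}$. So $Q_1(N>t,D=0)\le e^{a/2}(1-H^2)^t$.

Let $t_0=\lceil H^{-2}\rceil$. Apply the Cauchy--Schwarz inequality on each event $\{jt_0<N\le(j+1)t_0,\ D=0\}$. The event $\{N=0\}$ contributes nothing, so
\[
\beta-\PM\le\sum_{j\ge0}\sqrt{4(j+1)t_0\rho}\;e^{a/4-j/2}\le C\gamma\,e^{-|a|/4}.
\]
By~\eqref{eq:mult}, $w_1(\beta-\PM)\le C\gamma n_Q$. Now use~\eqref{eq:kappa} in~\eqref{eq:half}.
\end{proof}

\subsection{The Cost of a Competing Test}

From now on, $(N,D)$ is a $\cB$-test $T$ of level $(\alpha,\beta)$ with $n_T=\NN_1(T)<\infty$. Expectations without a subscript are taken under $\Hyp_1$. The next lemma removes the adaptivity of $T$.

\begin{lemma}\label{lem:rank}
After adding independent randomness to the filtration, there are adapted variables $V_1,V_2,\dots$ with the following properties. Under $\Hyp_1$, each $V_t$ is uniform on $(0,1)$ and independent of the past. Moreover,
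\[
\E\Big[\prod_{t\le N}\ell(V_t);\,D=1\Big]\le\alpha .
\]
\end{lemma}

\begin{proof}
Given the history before time $t$, write $\varphi=\varphi_t^0$. Let $V_t$ be uniform between $P_1\{x:\varphi(x)>\varphi(X_t)\}$ and $P_1\{x:\varphi(x)\ge\varphi(X_t)\}$. This randomized rank is conditionally uniform on $(0,1)$. For each $u$, the events $\{\varphi(X_t)>u\}$ and $\{V_t<P_1(\varphi>u)\}$ agree almost surely. By Definition~\ref{def:test},
\[
\E[\ell(V_t)\varphi(X_t)\mid\text{past}]=\int_0^1g\big(P_1(\varphi>u)\big)\mathrm du\le\int_0^1P_0(\varphi>u)\,\mathrm du=\int\varphi\,\mathrm dP_0 .
\]
The last integral equals $\varphi^0_{t-1}(X_{t-1})$ for $t\ge2$, and equals $P_0(D=1\mid\omega)$ for $t=1$. So $\varphi_t^0(X_t)\prod_{j\le t}\ell(V_j)$ is a nonnegative supermartingale, started at $P_0(D=1\mid\omega)$. Its initial mean is $\PF(T)\le\alpha$, and at time $N$ its first factor equals $D$. Optional stopping completes the proof.
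\end{proof}

Next we turn the pointwise comparison of curves in (C3) into a comparison of their slopes.

\begin{lemma}\label{lem:slope}
There is a positive nondecreasing function $\tilde\ell$ on $(0,1)$ such that
\begin{equation}\label{eq:slope}
\int_0^1\tilde\ell=\sigma_{2s}(g(1)),\qquad\int_0^1\big(\sqrt{\tilde\ell}-\sqrt\ell\big)^2\le\rho,
\end{equation}
and, for all $y$,
\begin{equation}\label{eq:sub}
\int_0^1U\big(y-\log\tilde\ell(v)\big)\mathrm dv\ge U(y)-1-K\kappa .
\end{equation}
\end{lemma}

\begin{proof}
The set $\{(v,x):G(\sigma_{-s}(v))\le\sigma_s(x)\}$ is closed and convex. It contains $(0,0)$ and $(1,1)$, and by (C3) it contains all points $(P_1(A),P_0(A))$. Hence $G(\sigma_{-s}(v))\le\sigma_s(g(v))$ for all $v$.

Let $\ell^+(v)=\exp(-z(\sigma_{-s}(v)))$ and $g^+(v)=\int_0^v\ell^+$. The function $g^+$ is convex. We claim that $g^+\le\Phi:=\sigma_{2s}\circ g$. Fix $v$ and put $v'=\sigma_{-s}(v)$. If $v'=0$, then $g^+(v)\le v\le\sigma_s(0)\le\Phi(v)$. Otherwise $v=\sigma_s(v')$, and convexity gives $\sigma_{-s}(u)\le uv'/v$ for $u\le v$. Therefore
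\[
g^+(v)\le\frac{v}{v'}\,G(v')=\frac{\sigma_s(v')}{v'}\,G(v')\le\sigma_s(G(v'))\le\Phi(v).
\]
The second inequality holds because $G(v')\le v'$ and $\sigma_s(x)/x$ is nonincreasing.

Let $\tilde g$ be the greatest convex minorant of the function that equals $0$ at $0$ and $\Phi$ on $(0,1]$. It is continuous, with $\tilde g\ge g^+$, $\tilde g(0)=0$ and $\tilde g(1)=\Phi(1)$. Put $\tilde\ell=\tilde g'$, which is at least $e^{-L}$. This gives the first part of~\eqref{eq:slope}.

The function $\Phi$ is absolutely continuous, with derivative $f=\sigma_{2s}'(g)\,\ell$. Where $\tilde g=\Phi$, we have $f=\tilde\ell$ almost everywhere. On each component $I=(v_1,v_2)$ of $\{v\in(0,1):\tilde g(v)<\Phi(v)\}$, the function $\tilde\ell$ is a constant $\mu$, and $\int_v^{v_2}f\le\mu(v_2-v)$ for $v\in I$. Since $\sqrt\ell$ is nonnegative and nondecreasing, it follows that $\int_If\sqrt\ell\le\mu\int_I\sqrt\ell$. The inequality $\sqrt f\le(f+\mu)/(2\sqrt\mu)$ then gives $\int_I\sqrt{f\ell}\le\int_I\sqrt{\mu\ell}$. Summing over the components,
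\[
\int_0^1\sqrt{\tilde\ell\,\ell}\ \ge\int_0^1\sqrt{f\ell}=\int_0^{g(1)}\sqrt{\sigma_{2s}'} .
\]
Expanding the square shows that the second integral in~\eqref{eq:slope} is at most $\sigma_{2s}(0)+\int_0^{g(1)}(\sqrt{\sigma'_{2s}}-1)^2\le\rho$.

Finally, $k(x)=U(y-\log x)$ is concave and nondecreasing, so $k(\ell^+)-k(\tilde\ell)\le k'(\tilde\ell)(\ell^+-\tilde\ell)$. The factor $k'(\tilde\ell(v))$ is bounded, nonnegative and nonincreasing in $v$, and $\int_0^v(\ell^+-\tilde\ell)\le0$ for all $v$. Therefore
\[
\int_0^1k(\tilde\ell)\ge\int_0^1k(\ell^+)=\E_{Q^+}U(y+z)\ge\E_{Q_1}U(y+z)-K\kappa .
\]
The last step uses the coupling $z(\sigma_{-s}(V))\ge z(V)$ and the Lipschitz bound. Now~\eqref{eq:bellman} gives~\eqref{eq:sub}.
\end{proof}

\begin{proof}[Proof of part (b)]
With the ranks of Lemma~\ref{lem:rank}, put $\Lambda_t^*=-\sum_{j\le t}\log\ell(V_j)$ and $\tilde\Lambda_t=-\sum_{j\le t}\log\tilde\ell(V_j)$. By~\eqref{eq:sub}, the process $(1+K\kappa)t+U(\tilde\Lambda_t)$ is a submartingale. Hence
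\[
U(0)\le(1+K\kappa)n_T+\E U(\Lambda^*_N)+K\,\E(\Lambda_N^*-\tilde\Lambda_N)_+ .
\]
By~\eqref{eq:bellman} and Lemma~\ref{lem:rank}, $\E U(\Lambda_N^*)\le w_0\alpha+w_1\beta$. These terms cancel against~\eqref{eq:value}. Put $\psi=(\tilde\ell/\ell)^{1/2}-1$, so that $\log(\tilde\ell/\ell)\le2\psi$. We obtain
\begin{equation}\label{eq:almost}
n_Q\le(1+K\kappa)n_T+2K\,\E\Big(\sum_{t\le N}\psi(V_t)\Big)_+ .
\end{equation}

By~\eqref{eq:slope} and~\eqref{eq:params},
\[
\int\psi^2\ell\le\rho,\qquad\int\frac{(1-\ell)^2}{\ell}+1-g(1)=\chi^2 .
\]
The Cauchy--Schwarz inequality gives $\int|\psi||1-\ell|\le\sqrt\rho\,\chi$. By Lemma~\ref{lem:shift}(ii),
\[
\int\psi\ell\le\tfrac12\big(\sigma_{2s}(g(1))-g(1)\big)\le2s\sqrt{1-g(1)}\le2s\chi .
\]
Thus $\int\psi\le(2s+\sqrt\rho)\chi$. Split $\psi=\psi_1+\psi_2$, where $\psi_1=\psi\mathbf 1_{\{\ell\ge1/2\}}$. Then $\int\psi_1^2\le2\rho$ and $\int|\psi_2|\le2\sqrt\rho\,\chi$. Apply Wald's second moment identity to the centered sum of $\psi_1$, and Wald's equation to the remaining terms. This gives
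\[
\E\Big(\sum_{t\le N}\psi(V_t)\Big)_+\le\sqrt{2\rho\,n_T}+(2s+5\sqrt\rho)\,\chi\,n_T .
\]
By~\eqref{eq:scales}, $K(s+\sqrt\rho)\chi\le C\gamma$ and $\sqrt{K\rho}\le C\gamma$. By~\eqref{eq:mult}, $\sqrt{Kn_T}\le C(n_Q+n_T)$. So~\eqref{eq:almost} and~\eqref{eq:kappa} give $n_Q\le n_T+C\gamma(n_Q+n_T)$, and hence $n_Q\le(1+C\gamma)n_T$.

With Lemma~\ref{lem:true} we conclude that $n_P\le(1+C\gamma)n_T$. If $C_1$ is large enough, this is at most $(1+\varepsilon_1(\cB))n_T$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We hide a sign vector in $P_0$ and show that any nearly optimal test reveals it.

\begin{proof}
\emph{The family.} Put
\[
k=\lfloor d/2\rfloor-1,\qquad\mu=4\Delta^2,\qquad R=\frac{\chi^2}{2\mu}\ge112,\qquad r=\frac1{1+R},\qquad q=1-r,\qquad\zeta=12\varepsilon\le\frac12 .
\]
Among the shattered points, choose a \emph{blank} point, a \emph{low} point, and $2k$ \emph{high} points $(j,e)$ with $1\le j\le k$ and $e=\pm1$. For $\nu\in\{\pm1\}^k$, assign the following masses:
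\[
\begin{array}{c|ccc}
 &\text{blank}&\text{low}&(j,e)\\\hline
P_1&1-\mu&\mu r&\mu q/(2k)\\
P_0^\nu&1-\mu&\mu q&\mu r(1-\zeta e\nu_j)/(2k)
\end{array}
\]
Both chi-square divergences are at most $2\mu R=\chi^2$. The set of high points gives $\Delta(\cA)\ge\sqrt{\mu q}-\sqrt{\mu r}\ge\Delta$. Since the support is shattered, every test is an $\cA$-test.

The positions of the blanks have the same law under both hypotheses, and they are independent of the sequence of other symbols. We treat them as auxiliary randomness and count only nonblank observations. By Wald's equation this multiplies every finite $\NN_1$ by $\mu$, so ratios are unchanged.

\emph{A test that knows $\nu$.} Take one observation. Declare $\Hyp_0$ if it is low, and declare $\Hyp_1$ if it is $(j,\nu_j)$ for some $j$. Otherwise take one more, and declare $\Hyp_1$ exactly when it is high. This test has $\NN_1=1+q/2$, and its error probabilities are
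\[
\alpha=\frac r2\big[1-\zeta+(1+\zeta)r\big],\qquad\beta=r+\frac{qr}2 .
\]
They do not depend on $\nu$, and we take them as the levels in the theorem. Define
\[
w=\frac1{q(1-2r)}\le2,\qquad w_0=Rw,\qquad w_1=w+\frac1q\le3,\qquad\mathcal L(T)=\NN_1+w_0\PF+w_1\PM .
\]
These constants satisfy $w_0\ge w_1$, $qw\ge1$, and
\begin{equation}\label{eq:ties}
w_1=1+qw+rw_1,\qquad w=1+rw+rw_1 .
\end{equation}
Direct substitution shows that the test above has $\mathcal L=w_1-\zeta q^2w/2$. Hence a successful output $T$ of the learner satisfies
\begin{equation}\label{eq:good}
\mathcal L(T)\le w_1-\zeta q^2w/2+3\varepsilon/2 .
\end{equation}

\emph{A bound for every test.} Let $J(\lambda)=\inf_T[\NN_1+\lambda w_0\PF+w_1\PM]$. This is the optimal remaining cost when the likelihood ratio of $P_0^\nu$ to $P_1$ so far is $\lambda$. It is concave and nondecreasing, with $J(0)=0$ and $\min(w_0\lambda,1)\le J(\lambda)\le w_1$. Write $J(1)=w_1-\iota$, where $\iota\ge0$.

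After a first observation $(j,e)$, declaring $\Hyp_1$ costs $w(1-\zeta e\nu_j)$, and declaring $\Hyp_0$ costs $w_1\ge w$. By~\eqref{eq:ties}, continuing costs at least
\[
1+qJ\Big(\frac{(1-\zeta)^2}{R^2}\Big)+rJ(1-\zeta)\ge1+rw(1-2\zeta)+r(1-\zeta)(w_1-\iota)\ge w-7r\zeta-r\iota .
\]
After a first observation that is low, the remaining cost is $J(R)\ge w_1-\iota$. Stopping without an observation costs at least $w_1$. Therefore
\[
w_1-\iota\ge\min\big\{w_1,\ 1+q(w-2\zeta-r\iota)+r(w_1-\iota)\big\}\ge w_1-2\zeta-2r\iota,
\]
which gives $\iota\le3\zeta$. So after a first high symbol, every action other than declaring $\Hyp_1$ costs at least $w-10r\zeta$.

For a test $T$, let $\pi_{j,e}$ be the probability, over its auxiliary randomness, that it takes a first observation and would declare $\Hyp_1$ without a second one if the first were $(j,e)$. Put $\hat\nu_j=\pi_{j,1}-\pi_{j,-1}\in[-1,1]$. The vector $\hat\nu$ is determined by $T$ and does not depend on $\nu$. Conditioning on the first observation and using~\eqref{eq:ties}, we get
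\[
\mathcal L(T)\ge w_1-13r\zeta-\frac{qw\zeta}{2}\cdot\frac{\langle\nu,\hat\nu\rangle}{k}.
\]
Comparing this with~\eqref{eq:good}, a successful test has
\[
\frac{\langle\nu,\hat\nu\rangle}{k}\ge q-26r-\frac{3\varepsilon}{\zeta}=\frac34-27r\ge\frac12 .
\]

\emph{Information in the training data.} For every $\nu$, the learner thus produces a vector $\hat\nu$ with $\langle\nu,\hat\nu\rangle\ge k/2$ with probability at least $1-\delta$. Only the samples from $P_0^\nu$ depend on $\nu$. Let $P_0^\circ$ be the law obtained by setting $\zeta=0$. Bounding relative entropy by chi-square divergence gives
\[
\mathrm{KL}(P_0^\nu\|P_0^\circ)\le\mu r\zeta^2,\qquad\mathrm{KL}(P_0^\nu\|P_0^{-\nu})\le6\mu r\zeta^2 .
\]
Draw $\nu$ uniformly. If the data came from $P_0^\circ$ instead, $\hat\nu$ would be independent of $\nu$. Hoeffding's inequality would then bound the probability of $\langle\nu,\hat\nu\rangle\ge k/2$ by $\exp(-k/8)$. By data processing,
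\[
M\mu r\zeta^2\ge(1-\delta)k/8-\log2 .
\]
For fixed $\nu$, the events $\langle\nu,\hat\nu\rangle\ge k/2$ and $\langle-\nu,\hat\nu\rangle\ge k/2$ are disjoint. By data processing again,
\[
6M\mu r\zeta^2\ge(1-2\delta)\log\frac{1-\delta}{\delta}\ge c\log\frac1\delta .
\]
Together these give $M\mu r\zeta^2\ge c(k+\log(1/\delta))$. The theorem follows because $k\ge d/5$, $\zeta=12\varepsilon$ and $1/(\mu r)\ge R/\mu=\chi^2/(32\Delta^4)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{wald} A. Wald, \emph{Sequential Analysis}. Wiley, 1947.
\bibitem{ww} A. Wald and J. Wolfowitz, ``Optimum character of the sequential probability ratio test,'' \emph{Ann. Math. Statist.}, vol. 19, 1948.
\bibitem{waldboost} J. \v{S}ochman and J. Matas, ``WaldBoost -- learning for time constrained sequential detection,'' in \emph{Proc. CVPR}, 2005.
\bibitem{waldkernel} D. Teng and E. Ertin, ``Wald-Kernel: Learning to aggregate information for sequential inference,'' arXiv:1508.07964.
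\bibitem{nwj} X. Nguyen, M. J. Wainwright, and M. I. Jordan, ``On optimal quantization rules for some problems in sequential decentralized detection,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{blackwell} D. Blackwell, ``Equivalent comparisons of experiments,'' \emph{Ann. Math. Statist.}, vol. 24, 1953.
\bibitem{wijsman} R. A. Wijsman, ``Existence, uniqueness and monotonicity of sequential probability ratio tests,'' \emph{Ann. Math. Statist.}, vol. 34, 1963.
\bibitem{tandem} A. F. Ebihara, T. Miyagawa, K. Sakurai, and H. Imaoka, ``Sequential density ratio estimation for simultaneous optimization of speed and accuracy,'' in \emph{Proc. ICLR}, 2021.
\bibitem{evaluator} S. Sadhuka, D. Prinster, C. Fannjiang, G. Scalia, B. Berger, A. Regev, and H. Wang, ``E-valuator: Reliable agent verifiers with sequential hypothesis testing,'' arXiv:2512.03109.
\bibitem{hsu} C.-Y. Hsu and S. Shekhar, ``Classifier-based nonparametric sequential hypothesis testing,'' arXiv:2603.20135.
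\bibitem{gutman} M. Gutman, ``Asymptotically optimal classification for multiple tests with empirically observed statistics,'' \emph{IEEE Trans. Inf. Theory}, vol. 35, 1989.
\bibitem{htk} M. Haghifam, V. Y. F. Tan, and A. Khisti, ``Sequential classification with empirically observed statistics,'' arXiv:1912.01170.
\bibitem{liwang} C.-F. Li and I-H. Wang, ``A unified study on sequentiality in universal classification with empirically observed statistics,'' arXiv:2401.16213.
\bibitem{ghp} P. R. Gerber, Y. Han, and Y. Polyanskiy, ``Minimax optimal testing by classification,'' arXiv:2306.11085.
\bibitem{huber} P. J. Huber, ``A robust version of the probability ratio test,'' \emph{Ann. Math. Statist.}, vol. 36, 1965.
\bibitem{quang} P. X. Quang, ``Robust sequential testing,'' \emph{Ann. Statist.}, vol. 13, pp. 638--649, 1985.
\bibitem{fauss} M. Fau{\ss}, A. M. Zoubir, and H. V. Poor, ``Minimax optimal sequential hypothesis tests for Markov processes,'' arXiv:1811.04286.
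\bibitem{gnz} E. Gordienko, A. Novikov, and E. Zaitseva, ``Stability estimating in optimal sequential hypotheses testing,'' \emph{Kybernetika}, vol. 45, pp. 331--344, 2009.
\bibitem{mismatch} P. Boroumand and A. Guill\'en i F\`abregas, ``Mismatched binary hypothesis testing: Error exponent sensitivity,'' arXiv:2107.06679.
\bibitem{provost} F. Provost and T. Fawcett, ``Robust classification for imprecise environments,'' \emph{Machine Learning}, vol. 42, 2001.
\bibitem{shi} K. Shi, Q. Wang, and C. Ma, ``When are trade-off functions testable from finite samples?'' arXiv:2605.10774.
\bibitem{omni} P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder, ``Omnipredictors,'' arXiv:2109.05389.
\bibitem{okk} P. Okoroafor, R. Kleinberg, and M. P. Kim, ``Near-optimal algorithms for omniprediction,'' arXiv:2501.17205.
\bibitem{gibbs} I. Gibbs and R. J. Tibshirani, ``Sample-efficient omniprediction for proper losses,'' arXiv:2510.12769.
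\bibitem{foster} D. P. Foster, ``A proof of calibration via Blackwell's approachability theorem,'' \emph{Games Econom. Behav.}, vol. 29, 1999.
\bibitem{defensive} V. Vovk, A. Takemura, and G. Shafer, ``Defensive forecasting,'' in \emph{Proc. AISTATS}, 2005.
\bibitem{prod} N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, ``Improved second-order bounds for prediction with expert advice,'' \emph{Machine Learning}, vol. 66, 2007.
\bibitem{mpv} C. Marcussen, A. Putterman, and S. Vadhan, ``Characterizing the distinguishability of product distributions through multicalibration,'' in \emph{Proc. CCC}, 2025.
\bibitem{bbl} S. Boucheron, O. Bousquet, and G. Lugosi, ``Theory of classification: A survey of some recent advances,'' \emph{ESAIM Probab. Stat.}, vol. 9, 2005.
\bibitem{lehmann} E. L. Lehmann, \emph{Testing Statistical Hypotheses}. Wiley, 1959.
\end{thebibliography}

\end{document}
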